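# STOCHASTIC APPROXIMATION WITHOUT THE LINDEBERG CONDITION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper determines the limit laws that a one-dimensional stochastic approximation process of quasi-linear type can have, in the norming of the usual normal theory, when no Lindeberg condition is imposed on its errors.

We begin with the classical situation. To find the root $\vartheta$ of a function $M$, H. Robbins and S. Monro [1] introduced the (RM) process

$$x_{n+1}=x_n-a_n[M(x_n)+d_n], \tag{1}$$

in which the error $d_n$ has mean 0 and a law that may depend on $x_n$. Its asymptotic normality was proved by K. L. Chung [2] and J. Sacks [3]. L. Schmetterer ([4], theorem 12) carried the method of Sacks over to the process of D. L. Burkholder [5], which also contains the Kiefer-Wolfowitz process. He assumes that the error variances are bounded, which is his condition (61), and that they have a limit at $\vartheta$. He also assumes that the squared errors are uniformly integrable near $\vartheta$, which is his condition (62), a Lindeberg condition. He leaves open what the asymptotic distribution can be when conditions (61) and (62) are given up.

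The later results known to us give sufficient conditions for particular limits. V. Fabian's general normality theorem [6] retains a Lindeberg condition. Stable limits for errors of infinite variance were found by Chung [2] and T. P. Krasulina [7], and for state-dependent errors with regularly varying tails by J. Blanchet, A. Mijatović, and W. Yang [8]. P. Major and P. Révész [9] treat gains that are too small for the usual norming. For martingales, B. M. Brown and G. K. Eagleson [10] give conditions for an infinitely divisible limit. D. B. Madan and M. Yor [11] construct martingales whose marginals are rescalings of a given law, but they do not prescribe the conditional variances.

We shall prove the following, under conditions (3) to (5) below.

- If only the Lindeberg condition is dropped, the possible limit laws form exactly the class $\mathcal C$ defined by (8) (theorem 1). This class does not depend on the regression function or the gains. Each of its members is produced by errors of constant variance whose law depends on the current state alone, and smoothly so away from $\vartheta$.
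- If the variance is also allowed to tend to infinity at $\vartheta$, however slowly, then every law on the line is a limit law (theorem 2).
- $\mathcal C$ contains every law of mean 0 on $[-1,1]$, but it does not contain every law of mean 0 and variance 1 (section 4).
- The largest probability that a law in $\mathcal C$ assigns to $\{|x|\ge t\}$ equals Chebyshev's bound $1/t^2$ for $1\le t\le\sqrt2$ and is smaller for $t>\sqrt2$. It is asymptotic to $1/(et^2)$ as $t\to\infty$ (theorem 4).

We now fix the assumptions. Let $x_1$ be a real number, let $k_n,l_n,b_n$ be positive numbers, and put

$$x_{n+1}=x_n-k_n[M_n(x_n)+d_n]. \tag{2}$$

The conditional law of $d_n$, given the past, is $G_{n,x_n}$. Here $G_{n,x}$ is measurable in $x$ and has mean 0 and variance $\sigma_n^2(x)$. We always assume that

$$M_n(x)=l_nq_n(x)(x-\vartheta_n),\qquad C_1\le q_n(x)\le C_2,\qquad \lim_{n\to\infty,\ x\to\vartheta}q_n(x)=\beta, \tag{3}$$

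with Borel functions $q_n$, that

$$a_n=k_nl_n\to0,\qquad \sum a_n=\infty, \tag{4}$$

and that for some $\gamma<C_1$

$$b_n\to0,\qquad \frac{b_n^2l_n}{k_n}\to1,\qquad \frac{b_n}{b_{n+1}}=1+\gamma a_n+o(a_n),\qquad \vartheta_n-\vartheta=o(b_n). \tag{5}$$

The letters $C_i$ stand for positive constants. For a fixed $\sigma>0$ we study

$$U_n=\frac{x_n-\vartheta}{sb_n},\qquad s^2=\frac{\sigma^2}{2(\beta-\gamma)},\quad s>0. \tag{6}$$

The hypotheses of [4], theorem 12, imply (3) to (5) with $b_n=cd^{-1/2}n^{-\xi}$ and $\gamma=\xi/d$, where $c,d,\xi$ are the constants used there. The conclusion of that theorem is that $U_n$ is asymptotically standard normal.

The process (1) is included if $C_1\le M(x)/(x-\vartheta)\le C_2$, $M'(\vartheta)=\beta$, and $a_n=cn^{-r}$ with $0<r\le1$. Here $b_n=a_n^{1/2}$, and $c>1/(2C_1)$ is required when $r=1$.

## 2. Bounded variances

2.1. *The class of limit laws.* In this section the only restriction on the errors is

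$$\sup_{n,x}\sigma_n^2(x)<\infty,\qquad \lim_{n\to\infty,\ x\to\vartheta}\sigma_n^2(x)=\sigma^2. \tag{7}$$

Let $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$ be the one-point compactification of the line, and let $W$ have density $2(1-w)$ on $(0,1)$. A law $\mu$ of mean 0 is said to belong to $\mathcal C$ if there is a pair $(X,H)$ in $\mathbb R\times\bar{\mathbb R}$, independent of $W$, such that $X$ has law $\mu$ and

$$P\{H\ne\infty,\ X+WH\in B\}=\int_B E(X;\,X>y)\,dy \tag{8}$$

for all Borel sets $B$. The dependence between $X$ and $H$ is arbitrary. Taking $B=\mathbb R$ gives $EX^2=P\{H\ne\infty\}\le1$.

When $EX^2=1$, the right side of (8) is the zero-bias law of L. Goldstein and G. Reinert [12], and the case $H=0$ is Stein's characterization of the normal law. B. Arras and C. Houdré [13] showed that infinite divisibility is tied to representing the zero-bias law by adding an *independent* variable to $X$.

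Call a family $G_x$ of laws of mean 0, not depending on $n$, *regular* if it has the following property. Every point other than $\vartheta$ has a neighborhood in which all $G_x$ are carried by one finite set, with probabilities that are infinitely differentiable in $x$. Such errors are bounded on each compact set that omits $\vartheta$.

THEOREM 1. *Assume* (3) *to* (5).

(a) *If* (7) *holds and $U_n$ has a limit law $\mu$, then $\mu\in\mathcal C$.*

(b) *For every $\mu\in\mathcal C$ and every $x_1$ there is a regular family $G_x$, of variance $\sigma^2$ for all $x$, for which $U_n$ has the limit law $\mu$.*

Both parts apply to the RM process. For the Kiefer-Wolfowitz process we assert only (a), since the errors in (b) are not constructed as differences of two independent observations.

It is convenient to write (8) in another form. For a twice continuously differentiable $f$ put

$$Af(x,u)=Ef''(x+Wu)=\frac{2[f(x+u)-f(x)-uf'(x)]}{u^2}, \tag{9}$$

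with $Af(x,0)=f''(x)$ and $Af(x,\infty)=0$. Let $\mathcal D$ be the set of those $f$ for which $f''$ has compact support. For $f\in\mathcal D$ we have $|Af(x,u)|\le2|u|^{-1}\int|f''|$, so $Af$ is bounded and continuous on $\mathbb R\times\bar{\mathbb R}$.

If $EX=0$, Fubini's theorem gives $E[Xf'(X)]=\int f''(y)E(X;X>y)\,dy$. Since $\mathcal D$ contains $f(x)=x$, an integrable $X$ therefore has mean 0 and satisfies (8) if and only if

$$E[Xf'(X)]=E[Af(X,H)] \tag{10}$$

for all $f\in\mathcal D$. In that case (10) holds whenever $f''$ is bounded and continuous.

2.2. *The normed recursion.* Put

$$\eta_n=-\frac{k_nd_n}{sb_{n+1}},\qquad h_n=\frac{k_n^2\sigma^2}{2s^2b_{n+1}^2}. \tag{11}$$

Then $h_n\sim(\beta-\gamma)a_n$, so $h_n\to0$ and $\sum h_n=\infty$. A conditional variance $\sigma^2$ for $d_n$ corresponds to a conditional variance $2h_n$ for $\eta_n$. From (2) we obtain

$$U_{n+1}=[1-h_n\lambda_n(U_n)]U_n+h_nr_n(U_n)+\eta_n, \tag{12}$$

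where, with $q=q_n(\vartheta+sb_nu)$,

$$1-h_n\lambda_n(u)=\frac{b_n}{b_{n+1}}(1-a_nq),\qquad h_nr_n(u)=\frac{a_nq(\vartheta_n-\vartheta)}{sb_{n+1}}.$$

By (5), $r_n(u)\to0$ and $\lambda_n(u)-(q-\gamma)/(\beta-\gamma)\to0$, both uniformly in $u$. Hence $\lambda_n\to1$ uniformly on bounded sets. Moreover, there are $N$ and $C_3\le1\le C_4$ such that

$$C_3\le\lambda_n\le C_4,\qquad |r_n|\le1,\qquad C_4h_n\le\tfrac12,\qquad n\ge N. \tag{13}$$

We write $o_1(h_n)$ for a random variable whose absolute mean is $o(h_n)$. We shall often use the elementary fact that, for numbers $t_n\ge0$ and $C>0$,

$$t_{n+1}\le(1-Ch_n)t_n+o(h_n)\quad\text{implies}\quad t_n\to0. \tag{14}$$

LEMMA 1. *Let the $d_n$ be any martingale differences with uniformly bounded conditional variances. Then $\sup EU_n^2<\infty$ and*

$$U_{n+1}=(1-h_n)U_n+\eta_n+o_1(h_n). \tag{15}$$

By (3), every $EU_n^2$ is finite. For $n\ge N$, convexity gives

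$$[(1-h_n\lambda_n)u+h_nr_n]^2\le(1-h_n\lambda_n)u^2+h_nr_n^2/\lambda_n.$$

Thus $EU_{n+1}^2\le(1-C_3h_n)EU_n^2+O(h_n)$, which proves the first assertion. For every $R>0$,

$$E|[1-\lambda_n(U_n)]U_n|\le R\sup_{|u|\le R}|1-\lambda_n(u)|+C_4EU_n^2/R.$$

The left side therefore tends to 0, and (15) follows from (12).

2.3. *Proof of* (a). We use occupation measures, as in the theory of stationary solutions of martingale problems (P. Echeverría [14], R. H. Stockbridge [15]). No theorem of that theory will be needed.

LEMMA 2. *Let $\nu_j$ be laws with bounded second moments that converge weakly to $\mu$. Let $\Pi_j$ be finite measures on $\mathbb R\times\bar{\mathbb R}$ whose first marginals also converge weakly to $\mu$. If*

$$\int xf'(x)\,d\nu_j-\int Af\,d\Pi_j\to0$$

*for every $f\in\mathcal D$, then $\mu\in\mathcal C$.*

Since $\bar{\mathbb R}$ is compact, a subsequence of the $\Pi_j$ converges weakly to the law of a pair $(X,H)$ in which $X$ has law $\mu$. The function $Af$ is bounded and continuous, and $xf'(x)=O(|x|)$ is uniformly integrable under the $\nu_j$. Hence (10) holds in the limit, and the lemma is proved.

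Now assume (7). Let $\nu_n$ be the law of $U_n$, put $Y_n=(1-h_n)U_n$, and define

$$\Pi_n(B)=\frac1{2h_n}E[\eta_n^2;\ (Y_n,\eta_n)\in B].$$

For a bounded Lipschitz function $\varphi$,

$$\int\varphi(x)\,d\Pi_n-\int\varphi\,d\nu_n=E[\sigma^{-2}\sigma_n^2(x_n)\varphi(Y_n)-\varphi(U_n)]\to0.$$

This follows from (7), because lemma 1 shows that $x_n\to\vartheta$ and $Y_n-U_n\to0$ in probability.

Let $f\in\mathcal D$. Since $f$ is Lipschitz, (15) gives $Ef(U_{n+1})=Ef(Y_n+\eta_n)+o(h_n)$. Further, by (9) and Taylor's formula,

$$Ef(Y_n+\eta_n)=Ef(Y_n)+h_n\int Af\,d\Pi_n,$$

$$Ef(Y_n)=Ef(U_n)-h_nE[U_nf'(U_n)]+O(h_n^2).$$

Therefore

$$Ef(U_{n+1})-Ef(U_n)=h_n\Big[\int Af\,d\Pi_n-\int xf'(x)\,d\nu_n+o(1)\Big]. \tag{16}$$

Let $\bar\nu_j$ and $\bar\Pi_j$ be the averages of $\nu_n$ and $\Pi_n$ over $n\le j$, with weights proportional to $h_n$. The partial sums of the left side of (16) are bounded, while $\sum h_n=\infty$. Hence $\int xf'(x)\,d\bar\nu_j-\int Af\,d\bar\Pi_j\to0$. By lemma 2, *every weak limit point of $\bar\nu_j$ belongs to $\mathcal C$.* This contains (a).

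The argument did not use the Markov property. It holds for all martingale differences whose conditional variances are uniformly bounded and tend to $\sigma^2$ in probability.

2.4. *An auxiliary process.* To prove (b), we first construct a process that has the desired limit law and nearly obeys (15). Let $\mu_\epsilon$ be the convolution of $\mu$ with the normal law of mean 0 and variance $\epsilon^2$.

Let $\operatorname{dist}$ denote the Kantorovich distance between two laws, that is, the supremum of the difference of their integrals over functions with Lipschitz constant 1. On the line it equals the mean absolute difference under the monotone coupling.

LEMMA 3. *Let $\mu\in\mathcal C$, $0<h\le\frac12$, and $0<\epsilon\le1$. There is a pair $(Z,\xi)$ such that $Z$ has law $\mu_\epsilon$,*

$$E(\xi\mid Z)=0,\qquad E(\xi^2\mid Z)\le2h(1+\epsilon^2),$$

*and the law $\mu'$ of $(1-h)Z+\xi$ is continuous, with $\operatorname{dist}(\mu',\mu_\epsilon)\le6h^{3/2}\epsilon^{-2}$.*

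Take $(X,H)$ as in (8). If $H=\infty$, put $\chi=0$. Otherwise, given $(X,H)$, let $\chi$ have mean 0 and take as its values the two roots of

$$\chi^2=H\chi+2h.$$

The roots have opposite signs, so this is possible. The equation is a discrete structure equation in the sense of M. Émery [16]. For finite $H$ it gives $E(\chi^2\mid X,H)=2h$ and $\chi^2|\chi-H|=2h|\chi|$. Consequently

$$E(\chi^2|\chi-H|\mid X,H)\le(2h)^{3/2}.$$

Put $X'=(1-h)X+\chi$, and let $|f''|$ and $|f'''|$ be bounded by $D$. By (9), $Af$ has Lipschitz constant at most $D$ in each finite argument. Thus

$$Ef(X')-Ef((1-h)X)=\tfrac12E[\chi^2Af((1-h)X,\chi)]$$

differs from $hE[Af(X,H)]$ by at most $D(h^2+\sqrt2\,h^{3/2})$. Also, $Ef((1-h)X)-Ef(X)$ differs from $-hE[Xf'(X)]$ by at most $Dh^2/2$. The terms of order $h$ cancel by (10), and so

$$|Ef(X')-Ef(X)|\le3Dh^{3/2}. \tag{17}$$

Let $\Gamma,\Gamma'$ be standard normal, independent of each other and of $(X,H,\chi)$. Set

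$$Z=X+\epsilon\Gamma,\qquad \xi=\chi+\epsilon(2h-h^2)^{1/2}\Gamma'.$$

The conditional moments are as stated, and $(1-h)Z+\xi$ has the law of $X'+\epsilon\Gamma$. If $\varphi$ has Lipschitz constant 1, then $f(x)=E\varphi(x+\epsilon\Gamma)$ satisfies $|f''|\le E|\Gamma|/\epsilon$ and $|f'''|\le E|\Gamma^2-1|/\epsilon^2$. Applying (17) with $D=2\epsilon^{-2}$ proves the lemma.

For $n\ge N$ put $\delta_n=\sup_{m\ge n}h_m^{1/8}$, and define

$$\epsilon_N=\delta_N,\qquad \epsilon_{n+1}=(1-h_n)\epsilon_n+h_n\delta_n.$$

Then $\delta_n\le\epsilon_n\le1$, and $\epsilon_n\to0$ by (14). Hence both $|\epsilon_{n+1}-\epsilon_n|$ and $h_n^{3/2}\epsilon_n^{-2}$ are $o(h_n)$.

Let $Z_N$ have law $\mu_{\epsilon_N}$. Given the past, draw $\xi_n$ from the conditional law of $\xi$ given $Z=Z_n$ in lemma 3, with $h=h_n$ and $\epsilon=\epsilon_n$. Let $Z_{n+1}$ be the increasing function of $(1-h_n)Z_n+\xi_n$ that has law $\mu_{\epsilon_{n+1}}$. Since $\operatorname{dist}(\mu_\epsilon,\mu_{\epsilon'})\le|\epsilon-\epsilon'|$, we have

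$$Z_{n+1}=(1-h_n)Z_n+\xi_n+o_1(h_n), \tag{18}$$

and $Z_n$ has the limit law $\mu$. For $n\ge N-1$, write $\mathcal F_n$ for the $\sigma$-field generated by $Z_N$ and $\xi_N,\dots,\xi_n$.

Next we make the increments bounded and finitely valued. Put $L_n=\inf_{m\ge n}b_m^{-1/2}$. This sequence is nondecreasing, $L_n\to\infty$, and $b_nL_n\to0$. Let

$$\xi_n'=\frac{\xi_n1_{\{|\xi_n|\le L_n\}}-E(\xi_n1_{\{|\xi_n|\le L_n\}}\mid\mathcal F_{n-1})}{1+\epsilon_n}.$$

For $n<N$, let the field $\mathcal A_n$ be trivial and put $\xi_n''=0$. For $n\ge N$, let $\mathcal A_n$ be generated by $\mathcal A_{n-1}$ and the integer part of $\xi_n'/h_n^2$, and put $\xi_n''=E(\xi_n'\mid\mathcal A_n)$.

The fields $\mathcal A_n\subset\mathcal F_n$ are finite, and $|\xi_n''-\xi_n'|\le h_n^2$. Also $E(|\xi_n|;|\xi_n|>L_n)\le4h_n/L_n$ and $1+\epsilon_n^2<(1+\epsilon_n)^2$. With Jensen's inequality we conclude that

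$$\begin{gathered}E(\xi_n''\mid\mathcal A_{n-1})=0,\qquad E(\xi_n''^2\mid\mathcal A_{n-1})<2h_n,\\ |\xi_n''|\le2L_n,\qquad \xi_n''=\frac{\xi_n}{1+\epsilon_n}+o_1(h_n).\end{gathered} \tag{19}$$

2.5. *Proof of* (b). The increments obtained so far depend on the whole past. The next lemma replaces this by a dependence on the present state. Atoms of probability 0 are always discarded.

LEMMA 4. *Let $\mathcal B_0\subset\mathcal B_1\subset\cdots$ be finite fields, with $\mathcal B_0$ trivial. Let $d_n$ be $\mathcal B_n$-measurable, with $E(d_n\mid\mathcal B_{n-1})=0$, and define $x_n$ by* (2). *Suppose that*

(i) *the value of $x_n$ on an atom of $\mathcal B_{n-1}$ determines both $n$ and the atom, and differs from $\vartheta$ if $n\ge2$;*

(ii) $\max|x_n-\vartheta|\to0$.

*Then there is a regular family $G_x$ such that $G_{x_n}$ is the conditional law of $d_n$ given $\mathcal B_{n-1}$. Each $G_x$ is either the law $G^0$ with masses $\frac12$ at $\pm\sigma$, or a mixture of $G^0$ and $G_p$, where $p$ is a possible value of the process and $|x-p|\le|p-\vartheta|/2$.*

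By (i), the conditional laws define $G_p$ without ambiguity at every possible value $p$. By (ii), these values can accumulate only at $\vartheta$. Surround the values $p\ne\vartheta$ by disjoint open intervals of radius at most $|p-\vartheta|/2$. On the interval about $p$ put

$$G_x=\psi_p(x)G_p+[1-\psi_p(x)]G^0,$$

where $\psi_p$ is smooth, has compact support in the interval, and satisfies $0\le\psi_p\le1=\psi_p(p)$. At all points where $G_x$ is still undefined put $G_x=G^0$. A compact set omitting $\vartheta$ meets only finitely many of the intervals, so the family is regular. This proves the lemma.

We now define the $\eta_n$, and hence the $d_n$, by induction. Let $\tau_1,\tau_2,\dots$ be independent uniform variables, independent of all the $\mathcal F_n$. Let $\mathcal B_n$ be generated by $\mathcal A_n$ and $\eta_1,\dots,\eta_n$. Suppose that $\eta_1,\dots,\eta_{n-1}$ have been defined, and put

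$$I_n=1_{\{|U_n|\le L_n\}},\qquad g_n=2h_n-I_nE(\xi_n''^2\mid\mathcal A_{n-1}).$$

By (19), $0<g_n\le2h_n$.

On each atom of $\mathcal B_{n-1}\vee\mathcal A_n$ choose a number $c\in[L_n/2,L_n]$. Use $\tau_n$ to generate on this atom a variable $\zeta_n$ of mean 0. Its values are $-c$ and $g_n/c$ if $U_n\ge0$, and $c$ and $-g_n/c$ if $U_n<0$. Its conditional variance is then $g_n$, and $E|\zeta_n|\le8h_n/L_n$. Set

$$\eta_n=I_n\xi_n''+\zeta_n. \tag{20}$$

The field $\mathcal B_{n-1}$ contains $\mathcal A_{n-1}$ and is contained in the $\sigma$-field generated by $\mathcal A_{n-1}$ and $\tau_1,\dots,\tau_{n-1}$. Hence (19) gives

$$E(\eta_n\mid\mathcal B_{n-1})=0,\qquad E(\eta_n^2\mid\mathcal B_{n-1})=2h_n.$$

Thus $d_n$ has conditional variance exactly $\sigma^2$.

Each atom of $\mathcal B_{n-1}\vee\mathcal A_n$ splits into two atoms of $\mathcal B_n$. On these, $x_{n+1}$ takes two different values, each strictly monotone in $c$. We choose the numbers $c$ one after another, avoiding the finitely many choices that would produce $\vartheta$ or a value already used. This secures (i).

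To verify (ii), let $n$ be large. If $|U_n|\le L_n$, then (12), (13), and (19) give $|U_{n+1}|\le5L_n$. If $U_n>L_n$, then $-L_n\le\eta_n\le4h_n/L_n$, and so

$$-L_n\le\tfrac12U_n-1-L_n\le U_{n+1}\le U_n-h_n(C_3L_n-1-4/L_n)\le U_n.$$

The case $U_n<-L_n$ is symmetric. Hence $|U_{n+1}|\le\max(|U_n|,5L_n)$, and $\max|x_n-\vartheta|=O(b_nL_n)\to0$. Lemma 4 now supplies a regular family of constant variance $\sigma^2$.

It remains to identify the limit. By (15) and (18) to (20), the difference $\Delta_n=U_n-Z_n$ satisfies

$$\Delta_{n+1}=(1-h_n)\Delta_n+m_n+o_1(h_n),\qquad m_n=\Big(\frac{I_n}{1+\epsilon_n}-1\Big)\xi_n. \tag{21}$$

The $m_n$ are martingale differences for the $\sigma$-fields generated by $\mathcal F_n$ and $\tau_1,\dots,\tau_n$. By lemma 1,

$$Em_n^2\le4h_n\big(\epsilon_n^2+P\{|U_n|>L_n\}\big)=o(h_n).$$

Define $\Delta_N'=0$ and $\Delta_{n+1}'=(1-h_n)\Delta_n'+m_n$. Then (14) gives both $E\Delta_n'^2\to0$ and $E|\Delta_n-\Delta_n'|\to0$. Therefore $E|U_n-Z_n|\to0$, and theorem 1 is proved.

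## 3. Unbounded variances

Theorem 1 shows how much survives of the normal theory when only the variances are controlled. If they may become unbounded at $\vartheta$, no restriction on the limit law remains, not even on its mean.

THEOREM 2. *Assume* (3) *to* (5). *Let $v$ be any function such that $v\ge\sigma^2$ and $v(x)\to\infty$ as $x\to\vartheta$, $x\ne\vartheta$. For every law $\mu$ on the line and every $x_1$, there is a regular family $G_x$, of variance at most $v(x)$, for which $U_n$ has the limit law $\mu$.*

For example, take $M(x)=x$ and $a_n=1/n$ in (1). With errors of mean 0 and variance $O(\log\log|x|^{-1})$ near 0, the variable $n^{1/2}x_n$ can converge in law to a Cauchy variable, or in probability to 1.

For the proof, let $Q$ be the quantile function of $\mu$. Choose finitely valued Borel functions $Q^{(0)}=0,Q^{(1)},\dots$ on $(0,1)$, each with integral 0, that converge pointwise to $Q$. For instance, for $j\ge3$ one may approximate $Q$ within $1/j$ on $(1/j,1-1/j)$ and use a suitable constant elsewhere.

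Let $K_n\ge1$ be a nondecreasing sequence tending to infinity, and let $N'\ge N$. Both will be specified below. We define functions $Q_n$ that run slowly through the polygon with vertices $Q^{(j)}$. Put $Q_n=0$ for $n\le N'$. At the vertex $Q^{(j)}$ wait until $K_n\ge\sup|Q^{(j+1)}|$. Then move along the segment to $Q^{(j+1)}$ in steps of supremum norm $h_n/(j+1)$, the last step possibly being shorter. Since $\sum h_n=\infty$, every vertex is reached. Thus $Q_n\to Q$ pointwise, $\int Q_n=0$, and $|Q_n|\le K_n$.

Let $V_N$ be uniform on $(0,1)$. Given the past, let $V_{n+1}$ equal $V_n$ with probability $1-h_n$, and otherwise let it be a new independent uniform variable. Put

$$Z_n=Q_n(V_n),\qquad \xi_n=Q_n(V_{n+1})-(1-h_n)Q_n(V_n).$$

Then $Z_n$ has the limit law $\mu$. The $\xi_n$ are martingale differences, with $|\xi_n|\le2K_n$ and with conditional variances at most $4h_nK_n^2$. Moreover,

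$$Z_{n+1}=(1-h_n)Z_n+\xi_n+(Q_{n+1}-Q_n)(V_{n+1}).$$

Form $\mathcal A_n$ and $\xi_n''$ as in section 2.4, this time with $\xi_n'=\xi_n$. Put $\eta_n=\xi_n''\pm c$, with an independent symmetric sign, and define $\mathcal B_n$ as before. The number $c$ satisfies $0<c\le\min(h_n^2,h_n^{1/2})$. It is chosen on each atom of $\mathcal B_{n-1}\vee\mathcal A_n$, as in section 2.5, so that condition (i) of lemma 4 holds. The conditional variance of $d_n$ is at most $\sigma^2$ for $n\le N'$, and at most $3\sigma^2K_n^2$ for all $n$.

For $n\ge N$, equation (12) shows that $\Delta_n=U_n-Z_n$ satisfies

$$\Delta_{n+1}=[1-h_n\lambda_n(U_n)]\Delta_n+h_n[1-\lambda_n(U_n)]Z_n+h_nr_n', \tag{22}$$

where $|r_n'|\le3$ and $r_n'\to0$ uniformly. In particular,

$$|\Delta_{n+1}|\le(1-C_3h_n)|\Delta_n|+h_n(C_4+3)K_n.$$

Since $|d_n|\le\sigma$ for $n<N$, the variable $\Delta_N=U_N$ has a bound that does not depend on our choices. By induction, $|U_n|\le C_5K_n$ for $n\ge N$, where $C_5$ depends neither on the sequence $K_n$ nor on $N'$.

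We now take $K_n$ to increase so slowly that

$$b_nK_n\to0,\qquad K_n\sup_{|u|\le C_5K_n}|1-\lambda_n(u)|\to0, \tag{23}$$

and that, for a suitable $N'$ and all $n>N'$,

$$3\sigma^2K_n^2\le\inf\{v(x):0<|x-\vartheta|\le2sC_5b_nK_n\}. \tag{24}$$

Every constant sequence satisfies these requirements, so a diagonal choice gives an unbounded sequence that does too.

By (22), (23), and (14), $\Delta_n\to0$ uniformly. Hence $U_n$ has the limit law $\mu$. The first part of (23) gives condition (ii) of lemma 4. By (24), the regular family furnished by that lemma has variance at most $v(x)$. This proves theorem 2.

## 4. Properties of the class $\mathcal C$

The variable $H$ can be eliminated from the definition of $\mathcal C$. For a law with finite support, membership reduces to a finite system of linear inequalities.

THEOREM 3. (a) *$\mathcal C$ is convex and weakly compact.*

(b) *A law $\mu$ with a finite first moment belongs to $\mathcal C$ if and only if*

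$$\int xf'(x)\,d\mu\le\int\max_{u\in\bar{\mathbb R}}Af(x,u)\,d\mu\qquad\text{for all }f\in\mathcal D. \tag{25}$$

(c) *A law with positive masses $p_i$ at finitely many distinct points $y_i$ belongs to $\mathcal C$ if and only if there are numbers $\kappa_{ij}\ge0$, for $i\ne j$, such that for every $i$*

$$\sum_jp_j\kappa_{ji}=p_i\sum_j\kappa_{ij},\qquad \sum_j\kappa_{ij}(y_j-y_i)=-y_i,\qquad \sum_j\kappa_{ij}(y_j-y_i)^2\le2. \tag{26}$$

Convexity holds because (10) is linear in the law of $(X,H)$. Compactness follows from $EX^2\le1$ and lemma 2.

The necessity of (25) is clear from (10). For the converse, note that the laws $\Pi$ on $\mathbb R\times\bar{\mathbb R}$ with first marginal $\mu$ form a compact convex set. If $\mu\notin\mathcal C$, then finitely many of the equations (10) are already inconsistent on this set. Separation in a finite-dimensional space gives an $f\in\mathcal D$ such that $\int xf'(x)\,d\mu>\int Af\,d\Pi$ for all these $\Pi$. Taking for $H$ a measurable maximizer of $Af(X,\cdot)$, we see that (25) fails.

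For (c), suppose that (10) holds. Apply it to nonnegative smooth functions with compact support disjoint from the $y_i$. This shows that $X+H$ is almost surely one of the $y_i$ whenever $H\ne\infty$. Next apply it to a function with $f=f'=0$ and $f''=1$ at all the $y_i$. This shows that $P\{H=0\}=0$.

Pairs $(X,H)$ with these two properties correspond exactly to nonnegative solutions of the inequality in (26), through

$$P\{X+H=y_j\mid X=y_i\}=\tfrac12\kappa_{ij}(y_j-y_i)^2.$$

For such a pair, (10) reads

$$\sum_ip_iy_if'(y_i)=\sum_{i\ne j}p_i\kappa_{ij}[f(y_j)-f(y_i)-(y_j-y_i)f'(y_i)].$$

The values $f(y_i)$ and $f'(y_i)$ are arbitrary, so this is equivalent to the two equations in (26). Theorem 3 is proved.

COROLLARY 1. *Every law of mean* 0 *on $[-1,1]$ belongs to $\mathcal C$. A two-point law of mean* 0 *and variance* 1 *belongs to $\mathcal C$ only if it is symmetric.*

For a finitely supported law of mean 0 on $[-1,1]$, take $\kappa_{ij}=p_j$. The last sum in (26) is then $y_i^2+\sum p_jy_j^2\le2$. Such laws are dense among all laws of mean 0 on $[-1,1]$, and $\mathcal C$ is closed.

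For a law of mean 0 on two points $-a$ and $b$ with $ab=1$, the last two conditions in (26) give $a(a+b)\le2$ and $b(a+b)\le2$. Hence $a=b=1$.

In particular, with errors of constant variance the limit law may be purely atomic or singular continuous, and it need not be infinitely divisible.

## 5. Some applications

The normal approximation is used in [4] to form confidence intervals for $\vartheta$. Suppose that $s$ is known, and consider the interval with endpoints $x_n\pm tsb_n$. Without the Lindeberg condition, the normal tail probability has to be replaced by

$$p(t)=\max_{\mu\in\mathcal C}\mu\{x:|x|\ge t\}.$$

The maximum is attained, by theorem 3(a).

The last statement proved in section 2.3 shows that under (7)

$$\liminf_{n\to\infty}P\{|U_n|\ge t\}\le p(t),$$

whether or not a limit law exists. Conversely, theorem 1(b) gives errors of constant variance for which $\liminf P\{|U_n|>t'\}\ge p(t)$ for all $t'<t$.

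THEOREM 4. *We have $p(t)=t^{-2}$ for $1\le t\le\sqrt2$, and $p(t)<t^{-2}$ for $t>\sqrt2$. Moreover,*

$$\lim_{t\to\infty}t^2p(t)=\frac1e. \tag{27}$$

Let $t\ge1$. Chebyshev's inequality gives $p(t)\le t^{-2}$. Equality holds exactly when $\mathcal C$ contains the law with masses $1/(2t^2)$ at $\pm t$ and the remaining mass at 0. The case $t=1$ is covered by corollary 1.

For $t>1$, every jump from the point $t$ is downward and has length at least $t$. The last two conditions in (26) therefore force $t^2\le2$. If $1<t\le\sqrt2$, then (26) is satisfied by the following rates:

- $t^{-2}$ from 0 to each of $\pm t$;
- $2-2t^{-2}$ from $\pm t$ to 0;
- $t^{-2}-\frac12$ from $\pm t$ to $\mp t$.

We turn to the upper bound in (27). Fix $0<\delta<1$. Let $\psi$ be smooth and even, with $0\le\psi\le1$, equal to 0 for $|x|\le1-\delta$ and to 1 for $|x|\ge1$. Put $\varphi(x)=\int_0^x\psi(y)y^{-1}\,dy$. Both $\varphi''$ and $\varphi'''$ are bounded, and

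$$A\varphi(0,u)\le\sup_{y>0}\frac2{y^2}\log^+\frac{y}{1-\delta}=\frac1{e(1-\delta)^2}.$$

Apply (10) to $f(x)=\varphi(x/t)$. Since $E|X|\le1$, we obtain for every law in $\mathcal C$

$$t^2P\{|X|\ge t\}\le t^2E\psi(X/t)=E[A\varphi(X/t,H/t)]\le\frac1{e(1-\delta)^2}+\frac{\sup|\varphi'''|}t.$$

Let first $t\to\infty$ and then $\delta\to0$.

For the lower bound, let $u>0$, and let $T_1<T_2<\cdots$ be a Poisson process of rate $2/u^2$ on $(0,\infty)$. Put

$$X=u\sum_ie^{-T_i}-\frac2u.$$

Mecke's formula ([17], theorem 4.1) evaluates the mean of a sum over the points by inserting one extra point and integrating against the intensity. For $f\in\mathcal D$ it gives

$$E[Xf'(X)]=\frac2{u^2}\int_0^\infty ue^{-r}E[f'(X+ue^{-r})-f'(X)]\,dr=E[Af(X,u)].$$

Thus the law of $X$ lies in $\mathcal C$, with $H=u$. Choose $u=t\sqrt e$. For large $t$,

$$p(t)\ge P\Big\{ue^{-T_1}\ge t+\frac2u\Big\}=1-\exp\Big(-\frac2{u^2}\log\frac u{t+2/u}\Big)\sim\frac1{et^2}.$$

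This proves theorem 4.

As a numerical example, give mass $\frac6{10}$ to 0 and mass $\frac1{10}$ to each of $\pm1,\pm2$. Conditions (26) hold with rate $\frac14$ from 0 to 2, rate 2 from 2 to 1, rate $\frac12$ from 1 to 2, rate $\frac32$ from 1 to 0, and the mirror images of these. Hence, with errors of constant variance, the nominal 95 per cent interval $x_n\pm1.96\,sb_n$ can have limiting coverage 80 per cent.

Finally, theorem 1 contains a statement about the martingale central limit problem.

COROLLARY 2. *The limit laws of $n^{-1/2}S_n$, where $S_n$ ranges over the martingales with $S_0=0$ whose increments all have conditional variance* 1, *are exactly the members of $\mathcal C$.*

Take $M_n(x)=x$, $k_n=1/n$, $l_n=1$, $b_n=n^{-1/2}$, $\sigma=1$, and $d_n=S_{n-1}-S_n$. Then $s=1$ and $U_{n+1}=(n+1)^{1/2}S_n/n$. One inclusion follows from the remark at the end of section 2.3, and the other from theorem 1(b).
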